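# Two Subjects Suffice for Contextual Recall: How Finetuning Reaches Attributes It Never Sees

Claude

*Autonomous unpublished manuscript*

## Abstract

In contextual recall, a model infers an attribute type from a few subject–attribute demonstrations and retrieves the matching stored fact about a query subject. Vasudeva et al. (2026) showed that a few gradient steps give a pretrained one-layer transformer this ability, provided that every attribute value occurs during finetuning. We remove this requirement. Starting from their pretrained weights, five gradient steps on any set containing two subjects with different facts give perfect accuracy on all prompts. This includes prompts in which no subject and no attribute was seen during finetuning. With $L$ attribute types, $4L$ training sequences suffice, and $L-1$ are necessary in the worst case. The mechanism uses the value matrix of one head and the tying of input and output embeddings. We prove that the same guarantee is impossible for gradient descent with fixed or untied embeddings.

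## 1 Introduction

A pretrained language model can often tell from a few examples which of its stored facts a prompt is asking for. Given `[Oxygen, O. Iron, Fe. Gold, ]`, it should answer `Au`, although it also knows the atomic number and the color of gold. Vasudeva et al. (2026) call this form of in-context learning (ICL) *contextual recall*.

Their main theorem concerns a two-head attention-only model that stores $L$ attributes for each of $M$ subjects, with $U$ possible values per attribute type. A short schedule of gradient descent (GD) steps on $M_{\rm ft}$ subjects makes the model correct on all subjects. The theorem assumes $M_{\rm ft}\gg U$ and *full coverage*: each of the $LU$ attribute values occurs in the finetuning data. In the example above, finetuning would have to show every chemical symbol. This leads to our question:

> *Can finetuning on a constant number of subjects produce contextual recall for attributes that it never sees, and which parts of the model must be trained for this to happen?*

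The closest subsequent result is by R. Huang et al. (2026), who need polylogarithmically many samples for prompts with two demonstrations. Their model has a constructed MLP that already maps a subject–answer pair to its relation, and their loss supervises the relation. In the model studied here, attribute tokens initially convey nothing about their type when they appear as inputs, and only the answer is supervised. (Appendix A discusses related work further.)

**Contributions.** Our main result, Theorem 1, removes the coverage assumption and reduces the number of finetuning subjects from $M_{\rm ft}\gg U$ to two. It holds for arbitrary assignments of attributes to subjects, for all training and test lengths, and at a finite attention scale.

Next, Theorem 2 shows what two steps achieve with fixed embeddings. In the parameterization of Vasudeva et al., it recovers their perfect-accuracy conclusion without their asymptotic size conditions or their length restriction. It also handles partial coverage.

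Finally, Proposition 1 gives lower bounds that hold for any number of GD steps. They show that the three rows below are strictly separated.

| Trained output-value weights | Token embeddings | Guaranteed correct when |
|---|---|---|
| Merged matrix $W_{OV}$ | Fixed | Some demonstration attribute is seen, and the answer is seen or is the query's only unseen attribute |
| Value matrix $W_V$ | Fixed | Some demonstration attribute is seen |
| Value matrix $W_V$ | Tied and trained | Always |

## 2 Data Generation Process

We use the setting in Section 4 of Vasudeva et al. There are $L\ge2$ disjoint attribute sets $\mathcal U_1,\dots,\mathcal U_L$, each of size $U\ge2$, with union $\mathcal U$. There is a set $\mathcal S$ of $M\ge U$ subjects. Subject $s$ has one attribute $a_s^\ell\in\mathcal U_\ell$ of each type, and $\mathcal A_s=\{a_s^1,\dots,a_s^L\}$ is its *record*. The records are arbitrary.

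The vocabulary $\mathcal V$, of size $V$, also contains relation tokens $r_1,\dots,r_L$, grammar tokens and a separator $\mathrm{sep}$. The number of non-attribute tokens is $V_0=V-LU\ge M+L+1$. In particular, $V\ge9$.

**ICL Sequences (Evaluation).** A sequence of type $\ell$ with $N\ge1$ demonstrations is
$$[s_1,\mathrm{sep},a_{s_1}^\ell,\ \dots,\ s_N,\mathrm{sep},a_{s_N}^\ell,\ s_\star,\mathrm{sep}],\qquad\text{with label } y=a_{s_\star}^\ell .$$
Its length $3N+2$ is at most the context size $T$. We index tokens by their *offset* from the end, so $x_0=\mathrm{sep}$ and $x_1=s_\star$. Offsets congruent to $0,1,2$ modulo 3 hold separators, subjects and attributes, respectively.

**ICL Sequences (Finetuning).** Fix $\mathcal S'\subseteq\mathcal S$ of size $M_{\rm ft}$, and fix $N_{\rm ft}\ge1$. A training sequence has a uniform type and $N_{\rm ft}+1$ independent uniform subjects from $\mathcal S'$. We write $\mathbb E$ for the average over these $LM_{\rm ft}^{N_{\rm ft}+1}$ sequences.

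For an attribute $u$, let $q_u$ be the fraction of subjects in $\mathcal S'$ whose record contains $u$. We call $u$ *seen* if $q_u>0$, and *unseen* otherwise.

## 3 Mechanistic Analysis

**Model.** Token embeddings $\mathbf h(v)$ and relative positional encodings $\mathbf p_i$ lie in $\mathbb R^{V+T}$. They start as distinct standard basis vectors $\mathbf e_v$ and $\mathbf e_{[i]}$. For each head $j\in\{\mathrm{subj},\mathrm{rel}\}$, set
$$\lambda_i^j=(\mathbf h(x_i)+\mathbf p_i)^\top W_{KQ}^j\mathbf h(\mathrm{sep}),\qquad \alpha^j=\operatorname{softmax}(\lambda^j),\qquad g_j=\sum_i\alpha_i^j\mathbf h(x_i).$$
The output is $f=\sum_jW_{OV}^jg_j$, and the logits are $z_v=\mathbf h(v)^\top f$. With $\pi=\operatorname{softmax}(z)$, the loss is $\mathcal L=-\mathbb E\log\pi_y$. The model is *correct* on a sequence if $y$ is the unique maximizer of $z$.

**Pretrained Weights.** Write $\mathbf 1_B=\sum_{v\in B}\mathbf e_v$. We start from the construction in Proposition 1 of Vasudeva et al. It has $W_{KQ}^j=w_j\mathbf e_{\rm sep}^\top$, where
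$$w_{\rm subj}=\beta\mathbf 1_{\mathcal S},\qquad w_{\rm rel}=\beta\Big(\sum_\ell\mathbf e_{r_\ell}+\sum_{i=0}^{S+1}\mathbf e_{[i]}\Big),$$
and $1\le S\le T-2$ is the grammar length used in pretraining. The output-value matrices are
$$W_{OV}^{\rm subj}=\sum_{s}(\mathbf 1_{\mathcal A_s}-\mathbf 1_{\mathcal U})\mathbf e_s^\top,\qquad W_{OV}^{\rm rel}=\sum_\ell\mathbf 1_{\mathcal U_\ell}\mathbf e_{r_\ell}^\top .$$
As in their formula for the subject head's output, each attribute outside the record is counted once.

Their model defines $W_{OV}=W_O^\top W_V$, and their theorem updates the merged product. We keep the factors of the relation head:
$$W_O=\sum_\ell b_\ell\mathbf 1_{\mathcal U_\ell}^\top,\qquad W_V=\sum_\ell b_\ell\mathbf e_{r_\ell}^\top .$$
Here $b_1,\dots,b_L$ is the standard basis of $\mathbb R^L$, and we write $\mathbf 1=\sum_\ell b_\ell$.

**Assumption 1.** Two subjects in $\mathcal S'$ have different records, and $\beta\ge\log(TM_{\rm ft})$.

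For comparison, the earlier theorem assumes full coverage, $M>M_{\rm ft}\gg U$, $M\gg(N_{\rm ft}+1)L$ and $3N_{\rm ft}+2\le S+2$, and it takes $\beta\to\infty$.

**Training Dynamics for Finetuning.** Let $\mathcal F=\{u\in\mathcal U:q_u>1/U\}$ be the set of attributes that are overrepresented in the finetuning data. We take five GD steps on $\mathcal L$, each on one block of parameters.

| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Block | all $\mathbf p_i$ | $W_V$ | all $\mathbf p_i$ | $\mathbf h(u)$, $u\in\mathcal F$ | $W_V$ |
| Step size | $\eta$ | $L\tau$ | $\eta$ | $\eta^{-2}$ | $\eta$ |

**Theorem 1 (Informal).** *Under Assumption 1, for large $\tau$ and $\eta$, these five steps make the model correct on every ICL sequence. If $U\ge M_{\rm ft}(M_{\rm ft}+1)$, Step 4 may instead update the whole embedding matrix.*

With $M_{\rm ft}=2$ and $N_{\rm ft}=1$, the entire training set has $4L$ sequences. If also $U\ge6$, all five steps can be unprojected steps on whole parameter matrices.

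*Proof Sketch.* Step 1 directs the subject head to the query. Step 2 teaches $W_V$ the types of the seen attributes. Since $W_O$ treats all values of a type alike, the head then promotes the whole type, including its unseen values. Step 3 directs the relation head to the attribute offsets.

The head can now *output* unseen attributes, but it cannot *read* them. Step 4 moves the embedding of each frequent label $u\in\mathcal U_\ell$ toward the model's output, which has a large component along $\mathbf 1_{\mathcal U_\ell}$. Thus $\mathbf h(u)$ acquires a small positive overlap with every unseen value of its type. The embeddings are tied and $u$ also occurs as a demonstration, so Step 5 writes this overlap into $W_V$.

Step 4 disturbs the stored facts by $O(\eta^{-2})$. Step 5 amplifies the useful overlap to order $\eta^{-1}$, which dominates the disturbance.

> **Finding 1:** Tied embeddings let GD move knowledge of attribute types from the output side of a head to its input side.

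**Finetuning with Fixed Embeddings.** We next keep all token embeddings and positional encodings fixed.

**Theorem 2 (Informal).** *Under Assumption 1, one step on $W_{KQ}^{\rm subj}$ and one step on the relation head give the guarantees in the first two rows of the table in Section 1.*

**Proposition 1 (Informal).** *With fixed or untied embeddings, GD never learns to distinguish unseen attributes in the prompt. With fixed embeddings and merged matrices, it never learns to rank unseen answers. In the worst case, it needs $L-1$ sequences even when all parameters are trained.*

> **Finding 2:** Removing coverage requires a change of parameterization. With fixed embeddings and equally frequent values, accuracy with $N$ demonstrations is at most $1/L+NM_{\rm ft}/U$.

Formal statements and proofs are in Appendix B.

## 4 Discussion and Conclusion

The pretrained relation head already contains the partition of attributes into types. Two finetuning subjects are enough to make this partition usable for contextual recall, however many facts the model stores.

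Like the theorem it improves, our result uses constructed pretrained weights and a designed blockwise schedule, and it concerns argmax accuracy. Our sufficient step size is polynomial in $V$, $T$ and $\beta$ for bounded $M_{\rm ft}$, with a large, unoptimized exponent. The margin on prompts with only unseen demonstration attributes is of order $1/\eta$. We make no claim about joint training with a single learning rate, or about accuracy on pretraining sequences after finetuning.

## A Related Work

**Factual and Contextual Recall.** Allen-Zhu and Li (2023) showed experimentally that finetuning on some subjects can make facts about other subjects extractable. Nichani et al. (2024) construct factual recall by adding the outputs of subject heads and relation heads.

Our task, model and initialization come from Vasudeva et al. (2026). Our first three steps also follow their plan: locate the query, update the relation head's values, then update its attention. Steps 4 and 5 have no counterpart in their analysis.

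R. Huang et al. (2026) allow answers to be shared between relations, which we do not, so neither result implies the other. Bu et al. (2025) study factual ICL in a data model that already admits task-vector arithmetic.

**Factorization and Weight Tying.** Y. Huang et al. (2025) proved that factorized output and value matrices can generalize where the merged matrix cannot, for out-of-context reasoning. The separation between the first two rows of our table is an instance of this phenomenon.

Press and Wolf (2017) and Lopardo et al. (2026) observed that tied embeddings are shaped mainly by their output role. Choi et al. (2026) prove that tying transfers to unseen input states that remain possible training labels. Our unseen attributes occur neither as inputs nor as labels, and their own embeddings need not move.

**Unseen Tokens.** Our lower bounds use standard zero-gradient and symmetry arguments. Related arguments appear in Boix-Adserà et al. (2023), Y. Huang et al. (2025) and Lazić et al. (2026).

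## B Analysis for the Attention-Only Model

**Conventions.** Let $R=VT\beta e^\tau$, with $\tau=1$ in Theorem 2. The letter $c$ denotes absolute constants.

- $O(x)$ is a scalar, vector or matrix of norm at most $R^cx$.
- $\Omega(x)$ is a number that is at least $R^{-c}x$.
- A quantity is *negligible* if its norm is at most $(R\eta)^c\exp(-\eta/R^c)$. We write $\simeq$ for equality up to a negligible term.

Softmax is 1-Lipschitz, so negligible errors stay negligible under softmax, averaging and multiplication by $O(\eta)$ factors. All bounds are uniform over sequences. Finitely many constants $c$ arise, and the constant $C$ in the theorems is chosen after them. In particular, negligible terms are smaller than $e^{-\beta}\eta^{-5}$.

For a training sequence, define
$$\xi_v=\mathbb 1[v=y]-\pi_v,\qquad \bar\xi=\sum_v\xi_v\mathbf h(v),$$
$$\rho_i^j=\bar\xi^\top W_{OV}^j\mathbf h(x_i),\qquad \bar\rho^j=\sum_i\alpha_i^j\rho_i^j,\qquad \zeta_i^j=\alpha_i^j(\rho_i^j-\bar\rho^j).$$
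Set $\zeta_i^j=0$ at offsets beyond the training length. Lemma B.1 expresses the gradients in these terms. For a subject $s$ and $t\in\mathbb R^L$, let
$$F(s,t)=\mathbf 1_{\mathcal A_s}-\mathbf 1_{\mathcal U}+W_O^\top t,\qquad \mu_\ell(t)=t_\ell-\max\{0,\max_{k\ne\ell}t_k\}.$$

### B.1 Optimization Dynamics for Finetuning

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds, and that*
$$\tau\ge200M_{\rm ft}\log V,\qquad \eta\ge(VT\beta e^\tau)^C.$$
*After the five steps of Section 3, the model is correct on every ICL sequence with $N\ge1$, $3N+2\le T$ and arbitrary subjects from $\mathcal S$. If $U\ge M_{\rm ft}(M_{\rm ft}+1)$, the same holds with $\mathcal F=\mathcal V$.*

**Proof.** We follow the five iterations and then evaluate the final model.

**First Iteration.** ICL sequences contain no relation token. Hence the relation head outputs zero, and $\zeta^{\rm rel}=0$. We drop the superscript for the subject head.

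Its attention weights are the same on all training sequences and are largest at the subject offsets. There are at least two such offsets, so $1/T\le\alpha_1\le1/2$. Attribute logits lie in $[-1,0]$ and all other logits are zero. Thus $1/(eV)\le\pi_v\le1/V_0$.

At an offset holding a subject $s$,
$$\rho_i=\pi(\mathcal U\setminus\mathcal A_s)-\mathbb 1[y\notin\mathcal A_s].$$
At all other offsets $\rho_i=0$. In particular, $\rho_1\ge1/(eV)$.

For a demonstration subject $s$ at offset $i$, put $D=|\mathcal A_{s_\star}\setminus\mathcal A_s|$. Then
$$\rho_1-\rho_i\ge\mathbb 1[y\notin\mathcal A_s]-D/V_0.$$
The average of the right side over the type is $D/L-D/V_0\ge D/(L(L+1))$. By Assumption 1, $D\ge1$ with probability at least $1/M_{\rm ft}$. Therefore $\mathbb E\rho_1-\mathbb E\rho_i\ge V^{-3}$ at every training offset $i\ne1$. It follows that
$$\mathbb E\zeta_1\ge\alpha_1(1-\alpha_1)V^{-3},\qquad \mathbb E\zeta_i\le\max\{0,\ \mathbb E\zeta_1-\alpha_1V^{-3}\}\quad(i\neq 1).$$
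Consequently,
$$\mathbb E\zeta_1-\mathbb E\zeta_i\ge\frac1{2TV^3}\qquad\text{for all }i\ne1,\ i<T.\tag{1}$$

The step adds $\eta\,\mathbb E[\zeta_i]w_{\rm subj}$ to $\mathbf p_i$. The subject scores gain $\eta\beta^2M\,\mathbb E\zeta_i$. The relation scores do not change, because $w_{\rm subj}\perp w_{\rm rel}$. Offset 1 already had a maximal subject score, so on every ICL sequence it now leads by $\Omega(\eta)$. Hence $g_{\rm subj}\simeq\mathbf e_{s_\star}$.

**Second Iteration.** Now $f\simeq F(s_\star,0)$. Put
$$Q=1+\frac{U-1}e,\qquad \sigma=\frac Q{V_0+LQ},\qquad \nu=1-L\sigma=\frac{V_0}{V_0+LQ}.$$
Under $F(s_\star,0)$, every attribute type has probability $\sigma$. Since $1\le Q\le(U+1)/2\le V_0/2$, we have
$$1/V\le\sigma\le\nu/2,\qquad \sigma\le1/4.$$

Thus $W_O\bar\xi\simeq b_\ell-\sigma\mathbf 1$ on a sequence of type $\ell$. Let $\omega_0,\omega_1,\omega_2$ be as in Lemma B.3. The type is independent of the subjects, so after the step,
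$$\begin{aligned}
W_V\mathbf e_u&\simeq\tau\omega_2q_u(b_k-\sigma\mathbf 1)&&(u\in\mathcal U_k),\\
W_V\mathbf e_{\rm sep}&\simeq\tau\omega_0\nu\mathbf 1,\\
W_V\mathbf e_s&\simeq\tau\omega_1\nu\mathbf 1/M_{\rm ft}&&(s\in\mathcal S').
\end{aligned}\tag{2}$$
The columns of unseen attributes and held-out subjects remain exactly zero.

**Third Iteration.** We compute with $g_{\rm subj}=\mathbf e_{s_\star}$ and with equality in (2), which changes the gradient negligibly. Unmarked $\alpha,\rho,\zeta$ now refer to the relation head. On a training sequence, $f=F(s_\star,t)$ with
$$t=\tau\nu\psi\mathbf 1+\tau\phi(b_\ell-\sigma\mathbf 1),\qquad \psi=\omega_0^2+\frac{\omega_1^2}{M_{\rm ft}},\qquad \phi=\omega_2\sum_{i\equiv2}\alpha_iq_{x_i}.\tag{3}$$
Lemma B.3 gives $\phi\le1/9\le\psi$ and $\phi+\psi\le1$. So all coordinates of $t$ lie in $[\tau\nu/18,\tau]$.

Let $\pi_{\rm off}$ be the probability of the attributes outside $\mathcal U_\ell$, and let $\pi_{\rm non}$ be that of the non-attribute tokens. Then $\pi_{\rm off}\ge e^{-\tau}/V$, and
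$$\frac{\pi_{\rm off}}{\nu\,\pi_{\rm non}}\ge\frac{(L-1)\sigma}{\nu^2}e^{\tau\nu/18}\ge50M_{\rm ft}.\tag{4}$$
To check the last inequality, note that $\tau\ge400\max\{M_{\rm ft},\log V\}$. If $\nu\ge1/2$, the middle expression is at least $e^{\tau/36}/V\ge V^{10}$. If $\nu<1/2$, then $(L-1)\sigma\ge1/4$, and $e^x\ge x^2/2$ gives the lower bound $\tau^2/2592$. Both bounds exceed $50M_{\rm ft}$.

The $\ell$-th coordinate of $W_O\bar\xi$ is $\pi_{\rm off}+\pi_{\rm non}$, and its coordinates sum to $\pi_{\rm non}$. Set $\gamma=\tau\pi_{\rm off}/(5M_{\rm ft})$. By (2) and (4),
$$\begin{aligned}
\rho_i&=\tau\omega_2q_{x_i}\big(\pi_{\rm off}+(1-\sigma)\pi_{\rm non}\big)\ge\gamma&&\text{at attribute offsets},\\
0\le\rho_i&\le\tau\nu\pi_{\rm non}\le\gamma/10&&\text{at other offsets}.
\end{aligned}$$
Hence $\bar\rho\ge\gamma/5$, and $\zeta_i\le0$ at every non-attribute offset.

Demonstrations whose attribute offset is at most $S+1$ enter (3) symmetrically. Their attribute offsets therefore satisfy $\mathbb E\rho_i=\mathbb E\rho_2$. The remaining attribute offsets satisfy $\rho_i\le M_{\rm ft}\rho_2$. By Lemma B.3,
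$$\mathbb E\bar\rho\le\Big(\frac13+\frac19+\frac1{10}\Big)\mathbb E\rho_2,\qquad\text{so}\qquad \mathbb E\zeta_2\ge\frac{\mathbb E\rho_2}{3T}=\Omega(1).$$

The step adds $\eta\|w_{\rm rel}\|^2\mathbb E\zeta_i$ to the relation scores. Offset 2 already had a maximal score, so it now leads every non-attribute offset by $\Omega(\eta)$. The subject head is concentrated on one offset, so $\zeta^{\rm subj}\simeq0$ and its scores change negligibly. We have shown:

> **(A)** On every ICL sequence, the subject head gives negligible weight to offsets other than 1, and the relation head gives negligible weight to non-attribute offsets.

**Fourth Iteration.** Write the new embeddings as $\mathbf h(v)=\mathbf e_v+\eta^{-2}\Delta_v$. Here $\Delta_v=-\nabla_{\mathbf h(v)}\mathcal L$ for $v\in\mathcal F$, and $\Delta_v=0$ otherwise.

*Size of the update.* We claim that $\Delta_v=O(1)$. In Lemma B.1, only the term for $v=\mathrm{sep}$ involves the large vectors $\mathbf p_i$. For each head, it equals
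$$\mathbf e_{\rm sep}\sum_i\zeta_i\lambda_i=\mathbf e_{\rm sep}\sum_i\zeta_i(\lambda_i-\lambda_{\max}),$$
because $\sum_i\zeta_i=0$. This is $O(1)$, since $|\zeta_i|\le O(1)e^{\lambda_i-\lambda_{\max}}$.

As $\mathbf p_i=O(\eta)$, the step changes every score by $O(\eta^{-1})$. So (A) continues to hold, and the attention weights and $\bar\xi$ change by $O(\eta^{-1})$.

*Overlaps.* Fix a seen attribute $u\in\mathcal U_k$ and an unseen attribute $v\in\mathcal U_m$. Then
$$\mathbf h(u)^\top\mathbf h(v)=\eta^{-2}J_{uv}+O(\eta^{-4}),\qquad J_{uv}=\mathbf e_v^\top\Delta_u+\mathbf e_u^\top\Delta_v.\tag{5}$$
We have $W_{OV}^j\mathbf e_v=0$ and $w_j^\top\mathbf e_v=0$, and $v$ occurs in no training sequence. Lemma B.1 therefore gives
$$J_{uv}=\mathbb 1[u\in\mathcal F]\,\mathbb E[\xi_uf_v]+\mathbb 1[v\in\mathcal F]\,\mathbb E[\xi_vf_u],$$
where $f_v=\mathbf e_v^\top f$, and $\xi$ and $f$ are evaluated before the step.

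If $u\notin\mathcal F$, then also $v\notin\mathcal F$, so $J_{uv}=0$. For $u\in\mathcal F$, we show that
$$J_{uv}=\Omega(1)\ \text{ if }k=m,\qquad J_{uv}\le0\ \text{ if }k\ne m.\tag{6}$$

Before this step, the relation scores depend only on the offsets. Let $\tilde\alpha$ be the relation attention on training sequences, restricted to attribute offsets and renormalized. By (A) and (2),
$$f\simeq F\big(s_\star,\theta(b_\ell-\sigma\mathbf 1)\big),\qquad \theta=\tau\omega_2\sum_{i\equiv2}\tilde\alpha_iq_{x_i}.\tag{7}$$
Given the type, $\theta$ is independent of the query. It lies in $[\theta_0,M_{\rm ft}\theta_0]$, where $\theta_0=\tau\omega_2/M_{\rm ft}\ge40\log V$. Write $\bar\theta_k=\mathbb E[\theta\mid\ell=k]$. We compute with equality in (7), again at negligible cost.

The label has logit $(1-\sigma)\theta$, and tokens outside $\mathcal U_\ell$ have nonpositive logits. Their total probability is therefore at most $Ve^{-3\theta/4}$. Conditioned on $\mathcal U_\ell$, the label has probability $e/(U+e-1)$, and every other value has probability $1/(U+e-1)$. Thus, for every attribute $a$,
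$$|\xi_a-\xi_a^*|\le Ve^{-3\theta/4},\qquad \xi_a^*:=\mathbb 1[a\in\mathcal U_\ell]\,\frac{U\,\mathbb 1[a=y]-1}{U+e-1}.$$

Let $\Lambda=L(U+e-1)\le2V$. Every coordinate of $f$ has size at most $\theta+1\le4e^{\theta/4}$. So replacing $\xi$ by $\xi^*$ changes each of $\Lambda\mathbb E[\xi_uf_v]$ and $\Lambda\mathbb E[\xi_vf_u]$ by at most $8V^2e^{-\theta_0/2}\le8V^{-18}$. Including negligible terms, the total error in $\Lambda J_{uv}$ is below $1/(2M_{\rm ft})$.

Let $\delta_{km}=\mathbb 1[k=m]$. Independence of the query and the demonstrations gives
$$\Lambda\,\mathbb E[\xi_u^*f_v]=(Uq_u-1)\big(\bar\theta_k(\delta_{km}-\sigma)-1\big),\tag{8}$$
$$\Lambda\,\mathbb E[\xi_v^*f_u]=-\bar\theta_m(\delta_{km}-\sigma)+1-q_u.\tag{9}$$
Note that $\bar\theta_k(1-\sigma)-1\ge2$.

First suppose that $\mathcal F=\{u:q_u>1/U\}$. Only (8) contributes. Since $q_u$ is a multiple of $1/M_{\rm ft}$, we have $Uq_u-1\ge1/M_{\rm ft}$. So (8) is at least $1/M_{\rm ft}$ when $k=m$, and at most $-1/M_{\rm ft}$ when $k\ne m$.

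Now suppose that $\mathcal F=\mathcal V$ and $U\ge M_{\rm ft}(M_{\rm ft}+1)$. Then $Uq_u-1\ge M_{\rm ft}\ge2$. For $k=m$, the sum of (8) and (9) is
$$(Uq_u-2)\big(\bar\theta_k(1-\sigma)-1\big)-q_u\ge1.$$
For $k\ne m$, we use $\bar\theta_m\le M_{\rm ft}\bar\theta_k$ to bound the sum above by
$$-M_{\rm ft}(\sigma\bar\theta_k+1)+\sigma\bar\theta_m+1\le1-M_{\rm ft}\le-1.$$
This proves (6) in both cases.

**Fifth Iteration.** By (A) and Lemma B.1, the final value matrix is
$$W_V^+\simeq W_V+\eta\sum_{u\text{ seen}}\Theta_u\mathbf h(u)^\top,\qquad \Theta_u=\mathbb E\Big[\sum_{i:x_i=u}\alpha_i^{\rm rel}\,W_O\bar\xi\Big].$$
We have $\Theta_u=\Theta_u^*+O(\eta^{-1})$, where $\Theta_u^*$ is the same expression computed with $\tilde\alpha$, the one-hot embeddings and the output in (7).

Under (7), all wrong types have equal probability, and $1-\pi(\mathcal U_\ell)\ge\pi_{\rm sep}\ge e^{-\tau}/V$. Also $\mathbb E\sum_{i:x_i=u}\tilde\alpha_i=q_u/L$. So for seen $u\in\mathcal U_k$,
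$$\Theta_u^*=A_ub_k-B_u(\mathbf 1-b_k),\qquad A_u\ge\frac{q_ue^{-\tau}}{LV},\qquad B_u\ge0.$$
In particular,
$$\mu_k(\Theta_u^*)=\Omega(1),\qquad \mu_m(-\Theta_u^*)\ge0\quad(m\ne k).\tag{10}$$

For an attribute $v\in\mathcal U_m$, put $t(v)=W_V^+\mathbf h(v)$. There are two cases.

*Seen $v$.* Here $t(v)=\eta\Theta_v^*+O(1)$. Hence $t(v)=O(\eta)$ and $\mu_m(t(v))=\Omega(\eta)$.

*Unseen $v$.* By (5) and $W_V\mathbf e_v=0$,
$$t(v)=\eta^{-1}\sum_{u\text{ seen}}J_{uv}\Theta_u^*+O(\eta^{-2}).$$
By (6) and (10), every summand has $\mu_m\ge0$. At most $U-1$ values of type $m$ are seen, and their frequencies sum to one. One of them therefore has $q_u>1/U$. It belongs to $\mathcal F$, so its summand has $\mu_m=\Omega(1)$. By Lemma B.2, $\mu_m(t(v))=\Omega(\eta^{-1})$. Also $t(v)=O(\eta^{-1})$.

**Prediction.** For any subject $s$ and any $v\in\mathcal U_m$, consider the output
$$W_{OV}^{\rm subj}\mathbf h(s)+W_O^\top t(v).\tag{11}$$
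Its logits, taken with the new embeddings, differ from the token coordinates of $F(s,t(v))$ by $O(\eta^{-2}(1+\|t(v)\|))$. By Lemma B.2, the token $a_s^m$ leads all others by at least $1-O(\eta^{-1})$ if $v$ is seen. It leads by $\Omega(\eta^{-1})-O(\eta^{-2})$ if $v$ is unseen.

Finally, take any ICL sequence of type $m$ with query $s$. By (A), its output is, up to a negligible term, a convex combination of the vectors (11) over its demonstration attributes $v$. These attributes all lie in $\mathcal U_m$. Hence $a_s^m$ leads by $\Omega(\eta^{-1})$. ∎

### B.2 Finetuning with Fixed Embeddings

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that Assumption 1 holds. Take one GD step of size $\eta\ge(VT\beta)^C$ on the positional rows of $W_{KQ}^{\rm subj}$. Consider any ICL sequence with at least one seen demonstration attribute.*

*(a) After a second step, of size $L$, on the attribute columns of the merged matrix $W_{OV}^{\rm rel}$, the model is correct if $y$ is seen or is the only unseen member of $\mathcal A_{s_\star}$.*

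*(b) If the second step, of size $L$, is taken on $W_V$ instead, the model is correct with no condition on $y$.*

*In particular, under full coverage both models are correct on every ICL sequence.*

**Proof.** The first step adds $\eta\,\mathbb E\zeta_i^{\rm subj}$ to the subject score at offset $i$. By (1), $g_{\rm subj}\simeq\mathbf e_{s_\star}$.

Define $\phi$ as in (3), with $\alpha$ now the relation attention on the test sequence. Each attention weight is at least $e^{-\beta}/T$, so
$$e^{-\beta}/(5TM_{\rm ft})\le\phi\le1/3.$$

For (b), the derivation of (2) applies with $\tau=1$. Thus $W_Vg_{\rm rel}\simeq\kappa\mathbf 1+\phi(b_\ell-\sigma\mathbf 1)$ for some $\kappa\ge0$. This vector has $\mu_\ell\ge3\phi/4$, and Lemma B.2 applies.

For (a), the step sets
$$W_{OV}^{\rm rel}\mathbf e_u\simeq\omega_2q_u\,\mathbb E[\bar\xi\mid\ell=k]\qquad(u\in\mathcal U_k),$$
where $\bar\xi$ is computed from $F(s_\star,0)$. Let $Z=V_0+LQ$. Given the type, the mean of $\pi_v$ is $(1+(e-1)q_v)/(eZ)$ for attributes and $1/Z$ for other tokens.

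Put $\varepsilon=(e-1)/(eZ)$, which lies in $[1/(2V),1/2]$. After adding the constant $\phi/(eZ)$ to all test logits, we have
$$z_v\simeq\begin{cases}-\mathbb 1[v\notin\mathcal A_{s_\star}]+\phi q_v\big(\mathbb 1[v\in\mathcal U_\ell]-\varepsilon\big),&v\in\mathcal U,\\ -\phi\varepsilon,&v\notin\mathcal U.\end{cases}$$
Up to negligible terms, the label leads non-attribute tokens by at least $\phi\varepsilon$, and attributes outside the record by at least $2/3$. It leads any other $v\in\mathcal A_{s_\star}$ by $\phi(q_y(1-\varepsilon)+q_v\varepsilon)$. Under the stated condition, $q_y$ or $q_v$ is at least $1/M_{\rm ft}$. All these gaps are $\Omega(e^{-\beta})$, so they exceed the negligible terms. ∎

### B.3 Lower Bounds

A *run* is any finite sequence of gradient steps from the pretrained weights, on arbitrary batches of ICL sequences with subjects in $\mathcal S'$. Each step updates any of the weight matrices, the positional encodings, the whole embedding matrix, or the embeddings of tokens that occur in the data. Step sizes are arbitrary.

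In parts (a) and (b), a step may also be restricted to some rows of a key-query matrix, or to some columns of a value or output-value matrix. This includes the projected step of Vasudeva et al.

**Proposition 1.** *The following statements hold after every run.*

*(a) Suppose that the token embeddings are fixed, or that the input and output embeddings are untied. Then two sequences with the same list of subjects and no seen demonstration attribute have the same logits. If every attribute belongs to $M/U$ subjects, the accuracy on uniformly random sequences with $N$ demonstrations is at most $1/L+NM_{\rm ft}/U$.*

*(b) Suppose that the token embeddings are fixed and the output-value matrices are merged. If all demonstration subjects lie in $\mathcal S'$, then any two unseen attributes of the query have equal logits.*

*(c) There are records such that, if the run uses fewer than $L-1$ distinct sequences, the model is incorrect on some ICL sequence.*

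**Proof.** (a) Fix an unseen attribute $v$. Initially, three properties hold:

- The input embedding of $v$ is $\mathbf e_v$.
- All other input embeddings and all positional encodings are orthogonal to $\mathbf e_v$.
- Each $W_{KQ}^j$, its transpose, and each value or output-value matrix annihilates $\mathbf e_v$.

The token $v$ never occurs as an input, so by Lemma B.1 every step preserves these properties. In the untied case, the term $\xi_vf$ of that lemma updates only the output embeddings. Hence $v$ contributes nothing to any key or value, which proves the first claim.

For a fixed list of subjects, the model is therefore correct for at most one type with no seen demonstration attribute. A given type has a seen demonstration attribute with probability at most $NM_{\rm ft}/U$. Averaging gives the accuracy bound.

(b) Let $v,v'$ be unseen attributes. We claim that $(\mathbf e_v-\mathbf e_{v'})^\top W_{OV}^j$ never changes. Its initial value vanishes on every token in the training data. As long as it keeps this value, $z_v=z_{v'}$ on training sequences. Neither token is a label, so $\xi_v=\xi_{v'}$, and the two rows receive equal updates. The claim follows by induction.

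The initial value also vanishes on any subject whose record contains both $v$ and $v'$. It therefore vanishes on every token of the test sequence.

(c) Enumerate $\mathcal U_\ell=\{u_1^\ell,\dots,u_U^\ell\}$, and set $a_s^\ell=u_{\iota(s)}^\ell$ for a surjection $\iota:\mathcal S\to\{1,\dots,U\}$. Two types $k,k'$ are absent from the data. Consider the swap that exchanges $u_i^k$ with $u_i^{k'}$ for all $i$, $r_k$ with $r_{k'}$, and $b_k$ with $b_{k'}$. Call a vector *symmetric* if the swap fixes it. The initial matrices and their transposes map symmetric vectors to symmetric vectors.

We claim that two properties hold throughout the run:

- The total change of each matrix is a sum of outer products of symmetric vectors.
- The total change of each embedding and positional encoding is symmetric, and swapped tokens have equal changes.

Assume these properties before a step. The swap fixes every training token, so $g_j$ and $f$ are symmetric. Swapped tokens then have equal logits and equal residuals $\xi_v$, so $\bar\xi$ is symmetric. By Lemma B.1, the step preserves both properties.

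At the end of the run,
$$\mathbf h(u_i^k)-\mathbf h(u_i^{k'})=\mathbf e_{u_i^k}-\mathbf e_{u_i^{k'}}.$$
This vector is orthogonal to all symmetric vectors. So $W_{OV}^j$ and $(W_{KQ}^j)^\top$ annihilate it, as they did initially. Sequences of types $k$ and $k'$ with the same subjects thus have equal logits and different labels. ∎

### B.4 Helper Lemmas

**Lemma B.1 (Gradients).** *Let $\tilde w_j=W_{KQ}^j\mathbf h(\mathrm{sep})$ and $n_j=\sum_i\zeta_i^j(\mathbf h(x_i)+\mathbf p_i)$. Then*
$$-\nabla_{\mathbf p_i}\mathcal L=\mathbb E\sum_j\zeta_i^j\tilde w_j,\qquad -\nabla_{W_{KQ}^j}\mathcal L=\mathbb E\,n_j\mathbf h(\mathrm{sep})^\top,\qquad -\nabla_{W_{OV}^j}\mathcal L=\mathbb E\,\bar\xi g_j^\top,$$
$$-\nabla_{W_V}\mathcal L=\mathbb E\,W_O\bar\xi g_{\rm rel}^\top,\qquad -\nabla_{W_O}\mathcal L=\mathbb E\,W_Vg_{\rm rel}\bar\xi^\top,$$
$$-\nabla_{\mathbf h(v)}\mathcal L=\mathbb E\Big[\xi_vf+\sum_j\sum_{i:x_i=v}\big(\alpha_i^j(W_{OV}^j)^\top\bar\xi+\zeta_i^j\tilde w_j\big)+\mathbb 1[v=\mathrm{sep}]\sum_j(W_{KQ}^j)^\top n_j\Big].$$
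*In the gradients for Steps 1–4 of Theorem 1, $\tilde w_j=w_j$.*

**Proof.** The derivatives of $\log\pi_y$ with respect to $z_v$, $f$, $\alpha_i^j$ and $\lambda_i^j$ are $\xi_v$, $\bar\xi$, $\rho_i^j$ and $\zeta_i^j$, respectively. Apply the chain rule. An embedding enters as an unembedding, as a value, as a key and, for the separator, as the query. ∎

**Lemma B.2 (Readout).** *The function $\mu_\ell$ is positively homogeneous, superadditive and 2-Lipschitz. If $\mu_\ell(t)>0$, the coordinate $a_s^\ell$ of $F(s,t)$ exceeds every other token coordinate by at least $\min\{1,\mu_\ell(t)\}$.*

**Proof.** The function $\mu_\ell$ is the minimum of the linear forms $t_\ell$ and $t_\ell-t_k$ for $k\ne\ell$. This gives the first claim. The coordinates of $F(s,t)$ equal $t_k$ at $a_s^k$, equal $t_k-1$ elsewhere in $\mathcal U_k$, and vanish outside $\mathcal U$. This gives the second. ∎

**Lemma B.3 (Initial relation attention).** *Let $\omega_0,\omega_1,\omega_2$ be the total weights that the pretrained relation head gives to the separator, subject and attribute offsets of a training sequence. Under Assumption 1,*
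$$\omega_0\ge\tfrac13\ge\omega_2\ge\tfrac15,\qquad \alpha_2^{\rm rel}\ge1/T.$$
*Attribute offsets larger than $S+1$ have total weight at most $1/(9M_{\rm ft})$.*

**Proof.** The score is $\beta$ at offsets $0,\dots,S+1$ and zero at larger offsets. The weights are thus nonincreasing in the offset, and offset 2 has maximal weight. This gives $\omega_0\ge\omega_1\ge\omega_2$ and $\alpha_2^{\rm rel}\ge1/T$.

The attention is a mixture of uniform distributions on initial segments of lengths $n\ge3$. Such a segment contains $\lfloor n/3\rfloor\ge n/5$ attribute offsets, so $\omega_2\ge1/5$.

Finally, there are at most $T/3$ attribute offsets, and each one beyond $S+1$ has weight at most $e^{-\beta}/3$. Their total weight is at most $Te^{-\beta}/9\le1/(9M_{\rm ft})$. ∎
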